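\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Order}{O}

\title{\textbf{Separating Proper from Improper Quantum PAC Learning\\ with One Extra Coupon}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nayak and Sinha~\cite{NS24} showed that some concept classes of VC dimension~$d$ require $\Omega(\frac d\epsilon\log\frac1\epsilon)$ quantum samples for proper PAC learning with error~$\epsilon$, although $\Order(\frac d\epsilon)$ samples are enough for improper learning. Their proof diagonalises the states arising in the Quantum Padded Coupon Collector problem, approximates the eigenvectors, and then analyses the classical Coupon Collector process.

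We give a short, self-contained proof that needs none of these steps. We add one coupon to the unknown set and compare the behaviour of the learner before and after. The comparison uses only the triangle inequality and the fact that the mean of~$p$ orthonormal vectors has length~$1/\sqrt p$. It gives a slightly better lower bound for the padded problem, and reduces the number of pads in the separation from exponential to~$\Order(1/\epsilon)$.
\end{abstract}

\section{Introduction}
\label{sec-intro}

How many labeled examples does it take to learn a classification rule? In the PAC model of Valiant~\cite{Val84}, the rule comes from a known concept class, and the learner has to approximate it to within error~$\epsilon$ with probability at least~$1-\delta$. For a class of VC dimension~$d$, the answer is
\begin{equation}
\label{eq-pac}
\Theta\left(\frac d\epsilon+\frac1\epsilon\log\frac1\delta\right)
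\end{equation}
examples~\cite{BEHW89,EHKV89,Han16}. Bshouty and Jackson~\cite{BJ99} allowed the examples to come in superposition, and Arunachalam and de Wolf~\cite{AW18} proved that this leaves the answer unchanged.

A learner is \emph{proper} if its output must itself belong to the class. Classically, this restriction can multiply the first term in Eq.~\eqref{eq-pac} by~$\log\frac1\epsilon$ (see, e.g., Ref.~\cite{BHMZ20}). The factor comes from coupon collection: to identify a size~$k$ subset of~$[n]$ from uniformly random elements takes about~$k\ln k$ draws, even when~$n=k+1$.

Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf~\cite{ABCKRW20} found that this example breaks down for quantum samples. In their \emph{Quantum Coupon Collector} problem, $\Order(k)$ samples suffice whenever~$n-k$ is constant. Nayak and Sinha~\cite[Theorem~1.2]{NS24} improved the algorithm to match the leading term of a lower bound of Bab Hadiashar, Nayak, and Sinha~\cite{BNS24}. Their upper bound is contained in the following statement, which is an easy consequence of the later work of Benedetti, Buhrman, and Weggemans~\cite{BBW25} on complement sampling.

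\begin{theorem}
\label{thm-qcc}
For $1<k<n$ and $\delta\in(0,1]$, the Quantum Coupon Collector problem can be solved with failure probability at most~$\delta$ from $\lceil k\ln\min\{k,n-k\}+k\ln\frac1\delta\rceil$ samples.
\end{theorem}

Arunachalam \emph{et al.}\ asked whether proper learning is ever asymptotically harder than improper learning in the quantum model. The main theorem of Nayak and Sinha says that it is. The purpose of this article is to give a simpler proof of that theorem.

\begin{theorem}[cf.~{\cite[Theorem~1.3]{NS24}}]
\label{thm-main}
For every integer $d\ge2$ and every $\epsilon\in(0,1)$, there is a finite concept class of VC dimension~$d$ with the following property. For all $\delta\in(0,1/3]$, its $(\epsilon,\delta)$-PAC quantum sample complexity is
\[
\Omega\left(\frac d\epsilon\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\right)
\ \text{ for proper learning, and }\
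\Order\left(\frac d\epsilon+\frac1\epsilon\log\frac1\delta\right)
\ \text{ for improper learning.}
\]
\end{theorem}

The implied constants are absolute, with the usual convention that~$\epsilon$ is bounded away from~$1$ in the term $\Omega(\frac1\epsilon\log\frac1\delta)$.\footnote{The statement in Ref.~\cite{NS24} needs the same convention. For a finite class~$\cC$, returning any concept consistent with~$t$ measured samples fails with probability at most $|\cC|(1-\epsilon)^t$. So the coefficient of $\log\frac1\delta$ necessarily tends to~$0$ as $\epsilon\to1$.}

Nayak and Sinha obtain the separation by attaching to every coupon an unknown \emph{pad}, which takes one of~$p$ values. The learner has to find the set of coupons up to~$l$ mismatches; Section~\ref{sec-prelim} has the definitions. We work with the same problem and prove the following bound.

\begin{theorem}
\label{thm-qpcc}
Let $k,l\ge1$, $n\ge k+2l$, $p\ge 2(k+1)/l$, and $\delta\in[0,1)$. An algorithm that solves the Quantum Padded Coupon Collector problem with parameters $n,k,l,p$ with probability at least $1-\delta$ needs at least
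\[
t_1\quad\eqdef\quad k\ln\frac{k+1}{9l}+k\ln(1-\delta)
\]
samples.
\end{theorem}

The corresponding result in Ref.~\cite[Theorem~1.4]{NS24} is the smaller bound $t_0\eqdef k\ln\frac{k+1}{10l+1}+k\ln(1-4\delta)$, for $n\ge k+5l$, $\delta\in(0,1/4)$, and $p\ge k^{t_0}/\delta^2$. It follows from Theorem~\ref{thm-qpcc}, as we check in Section~\ref{sec-bound}.

To our knowledge, the proof in Ref.~\cite{NS24} is the only earlier proof of the separation. It diagonalises the average of~$t$ samples by a Fourier transform on the pads. Two counting lemmas then show that the eigenvectors are close to vectors that do not depend on the unknown set. This reduces the problem to classical coupon collection, which is handled with tail bounds for sums of geometric variables and for the hypergeometric distribution.

We follow a single coupon instead. Let~$S$ be the unknown set, let~$j$ be a random coupon outside it, and take $n=k+2l$. Given samples of~$S$, a successful learner leaves~$j$ out of its answer with constant probability. Given samples of~$S\cup\{j\}$, it cannot tell which coupon was added, so it leaves~$j$ out with probability~$\Order(l/k)$. Now~$t$ \emph{classical} draws from $S\cup\{j\}$ avoid~$j$ with probability at least~$\e^{-t/k}$, and are then distributed as draws from~$S$. Hence $\e^{-t/k}=\Order(l/k)$, which is the bound we want. For quantum samples the only obstacle is interference: the part of the state that avoids~$j$ may be cancelled by the part that contains~$j$. But the first part does not depend on the pad of~$j$, while the second points in orthogonal directions for different pads. Averaging the state \emph{vector} over this one pad therefore all but removes the second part.

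The idea of padding, the concept classes, and the reduction to PAC learning are due to Nayak and Sinha. The symmetry between the added coupon and the others is a leave-one-out argument of a familiar kind~\cite{HLW94}, and averaging over the location of a single change to the input recalls the lower bound for quantum search~\cite{BBBV97}. Our contribution is Lemma~\ref{lem-one}, together with the observation that it replaces both the spectral and the probabilistic analysis. We also include the short standard arguments for the dependence on~$\delta$ and for the improper learner, so the proof does not rely on Eq.~\eqref{eq-pac}.

\paragraph{Organization of the paper.}
Section~\ref{sec-prelim} fixes notation. Section~\ref{sec-qcc} proves Theorem~\ref{thm-qcc}, and is not used afterwards. Section~\ref{sec-qpcc} contains the main argument: the lemma in Section~\ref{sec-one}, Theorem~\ref{thm-qpcc} in Section~\ref{sec-bound}, and Theorem~\ref{thm-main} in Section~\ref{sec-pac}. Appendix~\ref{sec-large} covers the range $\epsilon>1/20$, in which there is no asymptotic gap between the two bounds.

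\section{Preliminaries}
\label{sec-prelim}

\paragraph{Quantum information notation.}
We write $[n]\eqdef\{1,\dots,n\}$. Kets need not be normalised, and $\norm{\cdot}$ is the Euclidean norm for vectors and the operator norm for matrices. An algorithm that uses at most~$t$ samples is a measurement on~$t$ registers. So for every event concerning its output there is an operator~$M$ with $\norm M\le1$ such that the event has probability $\norm{M\ket v}^2$ on each unit vector~$\ket v$. This includes inputs that violate the promise of the problem. By replacing ill-formed outputs with a fixed well-formed one, we may assume that the output has the required form on all inputs.

We use two textbook facts (see, e.g., Ref.~\cite{Wat18}). First, two families of vectors with the same pairwise inner products are related by an isometry between their spans. Second, if a measurement identifies each of two pure states $\ket u,\ket v$ with error at most $\delta\le1/2$, then $|\braket uv|^2\le4\delta(1-\delta)$ (the Holevo--Helstrom bound).

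\paragraph{PAC model.}
A concept class~$\cC$ is a set of Boolean functions on a finite domain. A subset of the domain is \emph{shattered} if~$\cC$ realises all its labelings, and the \emph{VC dimension} is the largest size of such a subset. The quantum sample for $c\in\cC$ and a distribution~$D$ is $\sum_x\sqrt{D(x)}\,\ket{x,c(x)}$. An \emph{$(\epsilon,\delta)$-PAC quantum learner} receives copies of this state. For all~$c$ and~$D$, with probability at least $1-\delta$, it must return a function~$h$ whose error $\Pr_{x\sim D}[h(x)\ne c(x)]$ is at most~$\epsilon$. It is \emph{proper} if~$h$ always lies in~$\cC$.

\paragraph{Coupon Collector problems.}
For a non-empty set $S\subseteq[n]$ and a function $f:[n]\to[p]$, let
\[
\ket{\psi_S}\ \eqdef\ \frac1{\sqrt{|S|}}\sum_{i\in S}\ket i
\qquad\text{and}\qquad
\ket{\psi_{S,f}}\ \eqdef\ \frac1{\sqrt{|S|}}\sum_{i\in S}\ket{i,f(i)}\enspace.
\]
We call $f(i)$ the \emph{pad} of the coupon~$i$. In both problems below, $S$ is unknown and has known size~$k$. The \emph{Quantum Coupon Collector} problem is to find~$S$ from copies of~$\ket{\psi_S}$. In the \emph{Quantum Padded Coupon Collector} problem with parameters $n,k,l,p$, the algorithm receives copies of~$\ket{\psi_{S,f}}$ for an arbitrary unknown~$f$, and outputs a size~$k$ set $T\subseteq[n]$. It succeeds if the number of \emph{mismatches} $|T\setminus S|=|S\setminus T|$ is at most~$l$.

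\section{Quantum Coupon Collector}
\label{sec-qcc}

Let $m\eqdef n-k$. For $m<k$, Benedetti \emph{et al.}~\cite{BBW25} give a zero-error circuit that turns~$\ket{\psi_S}$ into a sample of the complement of~$S$ with probability~$m/k$. As we count only samples, a comparison of inner products can stand in for their circuit.

\begin{proof}[Proof of Theorem~\ref{thm-qcc}]
If $m\ge k$, measure~$t$ samples and output the coupons seen. This fails with probability at most $k(1-1/k)^t\le k\e^{-t/k}$.

If $m<k$, fix a set~$Z$ of $k-m$ new symbols, and let $S^*\eqdef([n]\setminus S)\cup Z$. For any size~$k$ sets $S,T\subseteq[n]$,
\[
|S^*\cap T^*|\quad=\quad(n-2k+|S\cap T|)+(k-m)\quad=\quad|S\cap T|\enspace.
\]
In particular $|S^*|=k$, and a single isometry maps every~$\ket{\psi_S}$ to the uniform superposition over~$S^*$. Apply it to each sample, measure, and output the elements of~$[n]$ that were \emph{not} seen. This fails with probability at most $m(1-1/k)^t\le m\e^{-t/k}$. In both cases the stated number of samples makes the failure probability at most~$\delta$.
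\end{proof}

\section{Quantum Padded Coupon Collector}
\label{sec-qpcc}

\subsection{Adding one coupon}
\label{sec-one}

Let $1\le k<n$, and consider any algorithm that takes~$t$ padded samples and outputs a set $T\subseteq[n]$. Choose a uniformly random size~$k$ set $S\subseteq[n]$, a uniformly random coupon $j\in[n]\setminus S$, and, independently, a uniformly random function $f:[n]\to[p]$. Let $A\eqdef S\cup\{j\}$. We compare two experiments:
\begin{align*}
a\quad&\eqdef\quad\Pr[\,j\notin T\,]\quad\text{when the input is }\ket{\psi_{S,f}}^{\otimes t}\enspace,\\
b\quad&\eqdef\quad\Pr[\,j\notin T\,]\quad\text{when the input is }\ket{\psi_{A,f}}^{\otimes t}\enspace.
\end{align*}
In the first experiment the input is determined by $(S,f)$, so given $S,f,T$, the coupon~$j$ is uniform in $[n]\setminus S$. In the second it is determined by $(A,f)$, so given $A,f,T$, the coupon~$j$ is uniform in~$A$. Taking expectations in the respective experiments,
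\begin{equation}
\label{eq-ab}
a\ =\ 1-\frac{\E|T\setminus S|}{n-k}
\qquad\text{and}\qquad
b\ =\ \frac{\E|A\setminus T|}{k+1}\enspace.
\end{equation}

\begin{lemma}
\label{lem-one}
We have $\ \e^{-t/k}\,a\ \le\ \big(\sqrt b+1/\sqrt p\,\big)^2$.
\end{lemma}

\begin{proof}
Condition on~$S$, $j$, and all the pads except $y\eqdef f(j)$, which remains uniform in~$[p]$. Let $a',b'$ be the conditional versions of $a,b$, and let~$M$ be the operator for the event $j\notin T$. The vector $\ket u\eqdef\ket{\psi_{S,f}}^{\otimes t}$ does not depend on~$y$. Write
\[
\ket{v_y}\quad\eqdef\quad\ket{\psi_{A,f}}^{\otimes t}
\quad=\quad\left(\frac{\sqrt k\,\ket{\psi_{S,f}}+\ket{j,y}}{\sqrt{k+1}}\right)^{\otimes t}
\quad=\quad\alpha\ket u+\ket{w_y}\enspace,
\]
where $\alpha\eqdef(1+1/k)^{-t/2}$, and~$\ket{w_y}$ is the projection of~$\ket{v_y}$ onto the basis states in which the coupon~$j$ occurs. In~$\ket{w_y}$ that coupon always carries the pad~$y$. So the~$p$ vectors~$\ket{w_y}$ are orthogonal and have length at most~$1$, whence $\norm{\E_y\ket{w_y}}\le1/\sqrt p$. Since $\alpha\ket u=\E_y\ket{v_y}-\E_y\ket{w_y}$, the triangle inequality and the concavity of the square root give
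\[
\alpha\sqrt{a'}\quad=\quad\norm{\alpha M\ket u}
\quad\le\quad\E_y\norm{M\ket{v_y}}+\norm{\E_y\ket{w_y}}
\quad\le\quad\sqrt{b'}+\frac1{\sqrt p}\enspace.
\]
Square both sides and average over the conditioning. The claim follows from $\E\sqrt{b'}\le\sqrt b$ and $\alpha^2\ge\e^{-t/k}$.
\end{proof}

\subsection{The lower bound}
\label{sec-bound}

\begin{proof}[Proof of Theorem~\ref{thm-qpcc}]
We may assume that $n=k+2l$. Indeed, an algorithm for larger~$n$ also handles sets $S\subseteq[k+2l]$, and exchanging the elements of its output outside $[k+2l]$ for unused ones inside does not increase the number of mismatches.

Suppose the algorithm uses~$t$ samples. In the first experiment, with probability at least $1-\delta$, the set~$T$ contains at most~$l$ of the~$2l$ coupons outside~$S$. In the second, $|A\setminus T|\le2l$ simply because~$T$ omits only~$2l$ elements of~$[n]$. By Eq.~\eqref{eq-ab},
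\[
a\ \ge\ \frac{1-\delta}2\qquad\text{and}\qquad b\ \le\ \frac{2l}{k+1}\enspace.
\]
By hypothesis $\frac1p\le\frac14\cdot\frac{2l}{k+1}$, so Lemma~\ref{lem-one} yields
\[
\e^{-t/k}\cdot\frac{1-\delta}2\quad\le\quad\frac94\cdot\frac{2l}{k+1}\enspace,
\]
which rearranges to $t\ge t_1$.
\end{proof}

To recover Theorem~1.4 of Ref.~\cite{NS24}, as quoted in Section~\ref{sec-intro}, note that $t_0<t_1$. If $t_0\ge1$, its hypothesis gives $p\ge16k\ge2(k+1)/l$, and Theorem~\ref{thm-qpcc} applies. If $t_0<1$, an algorithm with fewer than~$t_0$ samples has none at all. It then works for every~$p$, and Theorem~\ref{thm-qpcc} again rules it out.

\subsection{Reduction to proper PAC learning}
\label{sec-pac}

For $S\subseteq[n]$, let $g_S:[n]\times[p]\to\{0,1\}$ equal~$1$ on the \emph{rows} $\{i\}\times[p]$ with $i\in S$, and~$0$ elsewhere. The classes introduced by Nayak and Sinha are
\[
\cC_{n,k,p}\quad\eqdef\quad\{\,g_S: S\subseteq[n],\ |S|=k\,\}\enspace.
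\]
A set of~$r$ points is shattered exactly when the points lie in distinct rows and $r\le\min\{k,n-k\}$, so this minimum is the VC dimension. If~$D$ is uniform on $\{(i,f(i)):i\in S\}$, then the quantum sample for~$g_S$ is $\ket{\psi_{S,f}}\ket1$, and the hypothesis~$g_T$ has error $|S\setminus T|/k$. Thus, by appending~$\ket1$ to each padded sample, we turn a proper $(\epsilon,\delta)$-PAC learner into an algorithm for the padded problem that makes at most~$\epsilon k$ mismatches with probability at least $1-\delta$.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We bound the number~$t$ of samples used by a proper learner by each of the two terms separately, and then give the improper learner.

\medskip\noindent\emph{The first term.}
Suppose $\epsilon\le1/20$; for larger~$\epsilon$ see Appendix~\ref{sec-large}. Take $\cC_{n,k,p}$ with
\[
l\eqdef\lfloor d/2\rfloor\,,\qquad k\eqdef\lfloor l/\epsilon\rfloor\,,\qquad n\eqdef k+d\,,\qquad p\eqdef\lceil4/\epsilon\rceil\enspace.
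\]
Since $k\ge20l\ge d$, the VC dimension is~$d$. We have $\epsilon k\le l$, $n\ge k+2l$, and $p\ge4k/l\ge2(k+1)/l$, so Theorem~\ref{thm-qpcc} applies. As $k+1>l/\epsilon$, $k\ge d/(6\epsilon)$, and $\delta\le1/3$,
\[
t\quad\ge\quad k\ln\frac{1-\delta}{9\epsilon}
\quad\ge\quad\frac d{6\epsilon}\ln\frac1{14\epsilon}
\quad=\quad\Omega\left(\frac d\epsilon\log\frac1\epsilon\right)\enspace.
\]

\medskip\noindent\emph{The second term.}
This is the standard two-state argument~\cite{AS05,AW18}. Since $d\ge2$, some two concepts agree at a point~$x$ and differ at a point~$x'$. Give~$x'$ probability $\eta\in(\epsilon,1)$ and~$x$ probability $1-\eta$. The two quantum samples have inner product $1-\eta$, and a hypothesis with error at most~$\epsilon$ identifies the concept by its value at~$x'$. Hence $(1-\eta)^{2t}\le4\delta(1-\delta)$. Letting $\eta\to\epsilon$ and using $\ln\frac1{1-\epsilon}\le\frac\epsilon{1-\epsilon}$, we obtain
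\[
t\quad\ge\quad\frac{1-\epsilon}{2\epsilon}\,\ln\frac1{4\delta(1-\delta)}\enspace.
\]
This is $\Omega(\frac1\epsilon\log\frac1\delta)$ for $\delta\le1/3$ and~$\epsilon$ bounded away from~$1$.

\medskip\noindent\emph{The improper learner.}
We use the usual closure algorithm and a union bound. In a class $\cC_{n,k,p}$ of VC dimension~$d$, there is a label~$z$ that every concept takes on exactly~$d$ rows. Measure~$s$ samples. Output the function that equals~$z$ on each row in which the label~$z$ was observed, and $1-z$ elsewhere. The set on which it errs contains none of the observed points, and is a union of some of the~$d$ rows on which the target equals~$z$. There are~$2^d$ such unions, and one of probability greater than~$\epsilon$ is missed by all the samples with probability at most~$\e^{-\epsilon s}$. So $s=\lceil\frac1\epsilon(d\ln2+\ln\frac1\delta)\rceil$ samples suffice.
\end{proof}

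\appendix

\section{Large approximation error}
\label{sec-large}

It remains to prove the first term of the lower bound in Theorem~\ref{thm-main} for $1/20<\epsilon<1$. Let $\gamma\eqdef1-\epsilon$. In this range $\frac1\epsilon\ln\frac1\epsilon\le\gamma/\epsilon^2\le400\gamma$, so it is enough to show that $t\ge d\gamma/4$.

Take the class $\cC_{n,d,p}$ with $n\ge2d$, which has VC dimension~$d$. As in Section~\ref{sec-pac}, a proper learner gives an algorithm that takes~$t$ padded samples and outputs a set~$T$ of size~$d$. Run the experiments of Section~\ref{sec-one} with $k\eqdef d-1$. This time it is~$A$ that has size~$d$, so in the second experiment $|A\cap T|\ge\gamma d$ with probability at least~$2/3$. Eq.~\eqref{eq-ab} gives $a\ge1-d/(n-k)$ and $b\le1-2\gamma/3$. By Lemma~\ref{lem-one},
\[
\e^{-t/k}\quad\le\quad\frac{\big(\sqrt{1-2\gamma/3}+1/\sqrt p\,\big)^2}{1-d/(n-k)}\enspace.
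\]
The right-hand side tends to $1-2\gamma/3$ as $n,p\to\infty$. Fix~$n$ and~$p$, depending only on~$d$ and~$\epsilon$, for which it is at most $1-\gamma/2\le\e^{-\gamma/2}$. Then $t\ge k\gamma/2\ge d\gamma/4$, as required.

\end{document}
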